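\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\Ps}{P^{\star}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\Ys}{Y^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LDE}{\operatorname{LDE}}
\newcommand{\LTE}{\operatorname{LTE}}

\title{Network Interference in Micro-Randomized Trials\\ without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
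\maketitle

\begin{abstract}
Li and Wager showed that the stationary law of a micro-randomized trial on a network of degree $D$ is within $\oo(D^{-1/2})$ per unit of a product law, provided that peer effects are weak enough to make the dynamics a contraction. We remove the contraction assumption. Their rates hold, on every graph and for every population size, whenever the deterministic mean-field system is stable, and stability is also necessary for the time-uniform form of the approximation. This covers saturating peer effects of any strength. When activation probabilities are bounded away from zero and one, we also prove a stronger approximation: the stationary law of any $k$ units has relative entropy $\oo(\min\{k/D,k^2/D^2\})$ with respect to a product law. All of these rates are sharp. For smooth activation functions, the error in the characterizations of the long-term direct and total effects falls from $D^{-1/2}$ to $D^{-1}$, and the total effect can be estimated without contraction and at a faster rate.
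\end{abstract}

\section{Introduction}

A micro-randomized trial (MRT) re-randomizes each participant's treatment at many decision times, and is a standard tool for designing mobile health interventions \citep{klasnja}. When participants see what their friends do, a message sent to one of them changes the later behavior of others. The long-term effect of a policy is then a property of the whole network.

\citet{lw} model such a trial as a Markov chain of binary outcomes on a graph. Their central result (Theorems 3 and 4 there) states that the stationary law is close to a product law, whose means form the fixed point of a deterministic mean-field system. Their analysis of long-term effects is built on this result. It requires the contraction condition
\begin{equation}\label{eq:lw}
B+L_nD_n\le C_0<1,
\end{equation}
where $B$ bounds the effect of a unit's own previous outcome, $L_n$ bounds the effect of one neighbor, and $D_n$ bounds the degree. Under \eqref{eq:lw}, disagreements between two coupled copies of the chain die out. The condition fails as soon as one unit responds steeply at one exposure level, even a level far from equilibrium.

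This paper determines what can replace \eqref{eq:lw}, and how accurate the approximation is. There are three contributions.

First, it is enough that a fixed number of steps of the mean-field system halve the distance to the fixed point, up to an error of the order of the sampling noise. This condition is also necessary for the approximation to hold uniformly in time (Theorem \ref{theo:main}). The total influence on a unit may be any constant. No relation between the population size and the degree is needed, and no logarithmic factor is lost.

Second, we find the sharp rate at which groups of units become independent (Theorem \ref{theo:entropy}). On a graph of degree $D$, any $k$ units are within $\oo(k/D)$ of independent in total variation, whereas a unit-by-unit coupling gives $k/\sqrt D$. The activation functions need only be Lipschitz and bounded away from zero and one.

Third, we carry both gains over to the causal estimands. For smooth activation functions, the characterizations of the long-term effects have error $D^{-1}$ in place of $D^{-1/2}$. The marginal total effect can be estimated from $T\gg D$ periods, where the guarantee of \citet{lw} requires $T\gg D^2$.

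Section \ref{sec:setup} gives the model and the estimands. Section \ref{sec:mf} contains the mean-field results, and Section \ref{sec:causal} applies them. Proofs are in the appendix.

\subsection{Related work}

The chain we study is an occupancy process. \citet{bmp} and \citet{hmp} approximate such processes by coupling them to independent units through shared uniform variables, as we do. Their constants, like those of \citet{ag} and \citet{kr} for heterogeneous systems in continuous time, grow with the time horizon.

The principle that stability of a mean-field system controls the error at stationarity is known for agents who interact through a population average. \citet{ying16}, \citet{gast} and \citet{glm} treat smooth homogeneous models, and \citet{ying26a,ying26b} treats heterogeneous agents under further conditions on derivatives of the flow. On a general graph each unit sees a different average. If $n$ is very large relative to $D$, some of these averages are far from equilibrium at almost all times, so there is no single macroscopic state that concentrates.

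The entropy rate $k^2/n^2$ for $k$ out of $n$ exchangeable diffusions is due to \citet{lacker}. It was made uniform in time for weak interactions by \citet{llf}. \citet{rw} relax the weak-interaction condition for exchangeable Gibbs measures, and \citet{al} treat smooth nonlinear dependence on the empirical measure. The closest result to our Theorem \ref{theo:entropy} is that of \citet{lyz}. For diffusions with pairwise interactions on a $D$-regular graph, they obtain the bound $(1+k/D)(k/D)^2$, uniformly in time under a log-Sobolev inequality and a high-temperature condition. Our result allows strong, nonlinear and nonsmooth interactions on an arbitrary graph. Its proof uses regeneration times in place of a hierarchy of entropies.

Other models of experiments with dynamic interference are studied by \citet{farias} and \citet{sb}.

\section{Problem Setup}\label{sec:setup}

We use the model of \citet{lw}. The $n$ units are the vertices of a simple undirected graph with adjacency matrix $A$, neighborhoods $\mathcal N_i$, degrees $d_i$ and largest degree $d_{\max}$. At time $t$, unit $i$ has an outcome $Y_{it}\in\{0,1\}$, a treatment $W_{it}\in\{0,1\}$ and an exposure $Z_{it}=(AY_t)_i$. It also has an activation function $f_i:\{0,1\}^2\times[0,d_i]\to(0,1)$.

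\begin{assu}[Markov dynamics]\label{a:mdp}
Given all outcomes and treatments up to time $t$, the variables $Y_{i,t+1}$ are independent with laws $\Ber(f_i(Y_{it},W_{it},Z_{it}))$.
\end{assu}

\begin{assu}[Bernoulli treatment]\label{a:bern}
Each $W_{it}$ is drawn from $\Ber(\pi_i)$, independently of the other treatments and of the outcomes up to time $t$.
\end{assu}

Extend $f_i$ to $y,w\in[0,1]$ so that it is affine in each, and set
\[
g_i(y,z)=f_i(y,\pi_i,z),\qquad \beta_i(z)=g_i(1,z)-g_i(0,z),\qquad F_i(x)=g_i(x_i,(Ax)_i).
\]
Then $Y_t$ is a Markov chain whose next state has independent coordinates with mean vector $F(Y_t)$. All transitions have positive probability, so there is a unique stationary law $\mu=\mu(\pi)$. We call $F:[0,1]^n\to[0,1]^n$ the mean-field map and write $F^t$ for its iterates.

\subsection{Causal estimands}

The \emph{long-term direct effect} changes one unit's treatment probability at a time, and the \emph{long-term total effect} changes all of them together:
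\begin{align*}
\tau_{\LDE}(\gamma_1,\gamma_2)&=\frac1n\sum_i\big(\E_{\mu(\pi_i=\gamma_1,\pi_{-i})}Y_i-\E_{\mu(\pi_i=\gamma_2,\pi_{-i})}Y_i\big),\\
\tau_{\LTE}(\pi',\pi)&=\frac1n\sum_i\big(\E_{\mu(\pi')}Y_i-\E_{\mu(\pi)}Y_i\big).
\end{align*}
We omit the short-term direct effect, whose analysis in \citet{lw} does not use \eqref{eq:lw}.

\subsection{Notation}

Absolute values, inequalities and products $x\circ y$ of vectors are coordinatewise. We write $|x|_q=(n^{-1}\sum_i|x_i|^q)^{1/q}$ and $|x|_\infty=\max_i|x_i|$, and use the same symbols for the induced matrix norms. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Relative entropy is $H(\cdot\mid\cdot)$, and $\mu_S$ is the marginal of $\mu$ on a set $S$ of units. The distances used by \citet{lw} are
\[
W_{L_1}(\mu,\nu)=\inf\E\sum_i|Y_i-Y_i'|,\qquad
W_{d_{E,k}}(\mu,\nu)=\inf\max_i\Big\|\sum_{j\in\mathcal N_i}|Y_j-Y_j'|\Big\|_k,
\]
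with infima over couplings of $Y\sim\mu$ and $Y'\sim\nu$. The constants $C,c>0$ and $\rho\in(0,1)$, and those in $\oo(\cdot)$, may change from line to line. They depend only on the parameters $B,K,m,q,\kappa$ introduced below.

\section{Weak convergence}\label{sec:mf}

\subsection{Stability of the mean-field system}

Fix $q\in[1,\infty]$.

\begin{assu}[Bounded influence]\label{a:infl}
Each $f_i(y,w,\cdot)$ is $\ell_i$-Lipschitz, and $|f_i(1,w,z)-f_i(0,w,z)|\le B$ for some $B\in(0,1)$. The matrix $\Lambda=\diag(\ell_i)A$ satisfies $|\Lambda|_q\le K$.
\end{assu}

The constant $K>0$ need not be small. The sampling noise felt by unit $i$ has size $\sigma_i=\ell_i\sqrt{d_i}$, and we put $\sigma=|(\sigma_i)_i|_q$. By Brouwer's theorem, $F$ has a fixed point $\Ps$. Let $\Qs=A\Ps$ and $\nu=\bigotimes_i\Ber(\Ps_i)$.

\begin{assu}[Stability]\label{a:stab}
There are an integer $m\ge1$ and a slack $\eta\ge0$ such that
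\[
|F^m(x)-\Ps|_q\le\tfrac12|x-\Ps|_q+\eta\qquad\text{for all }x\in[0,1]^n.
\]
\end{assu}

With $\eta=0$, this is global exponential stability. It concerns only the deterministic system, and it allows two trajectories to move apart before they converge.

\begin{prop}[Sufficient conditions]\label{prop:suff}
Under Assumption \ref{a:infl}, Assumption \ref{a:stab} holds with $\eta=0$ in each of the following cases.
\begin{enumerate}
\item $B+|\Lambda|_q\le C_0<1$. Here $m$ depends only on $C_0$.
\item $q=\infty$, each $g_i(y,\cdot)$ is nondecreasing, $g_i(0,\cdot)$ is concave with $g_i(0,0)\ge\kappa>0$, and $\beta_i$ is nonnegative and nonincreasing. Here $m=\lceil\kappa^{-1}\log(2/\kappa)\rceil$, whatever the value of $K$.
\end{enumerate}
\end{prop}

Since $|A|_q\le d_{\max}$, condition \eqref{eq:lw} implies the first case for every $q$. The following examples need not satisfy \eqref{eq:lw}.

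\begin{exam}[Saturating peer effects]\label{ex:sat}
Suppose that each active friend gives a user an independent chance of being prompted to exercise. On a graph with largest degree $D$, this leads to
\[
f_i(y,w,z)=1-\kappa-\theta_i(y,w)e^{-\lambda z/D},\qquad 0\le\theta_i(1,w)\le\theta_i(0,w)\le1-2\kappa .
\]
Condition \eqref{eq:lw} fails once $\lambda\theta_i(0,w)\ge1$ for a single $i$ and $w$. The second case of Proposition \ref{prop:suff} applies for every $\lambda>0$, every graph and every $\pi$.
\end{exam}

\begin{exam}[Hubs]
With $\ell_i=L$ and $q=2$, the first case reads $B+L\lambda_{\max}(A)\le C_0$. This is the type of spectral condition used for network games by \citet{ballester}. The eigenvalue $\lambda_{\max}(A)$ can be as small as $\sqrt{d_{\max}}$. It is at least the mean degree, so $\sigma\le\sqrt L$.
\end{exam}

\begin{exam}[Conformists and contrarians]
Suppose that the units come in pairs with identical neighborhoods, and that the two members of a pair have activation functions $\frac12+\psi(z)$ and $\frac12-\psi(z)$. Then $(AF(x))_i=d_i/2$ for all $x$. So $F^2$ is constant, however steep $\psi$ is. Stability here comes from cancellation, which bounds on absolute influences cannot detect.
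\end{exam}

\subsection{Mean-field characterization}

Let $U_{it}$ be independent uniform variables on $[0,1]$, and let $x\in[0,1]^n$. We realize the chain started from $\bigotimes_i\Ber(x_i)$, together with a comparison process, as
\begin{equation}\label{eq:coupling}
\begin{aligned}
Y_{i0}&=\one\{U_{i0}\le x_i\},& Y_{i,t+1}&=\one\{U_{i,t+1}\le g_i(Y_{it},Z_{it})\},\\
\Ys_{i0}&=\one\{U_{i0}\le \Ps_i\},& \Ys_{i,t+1}&=\one\{U_{i,t+1}\le g_i(\Ys_{it},\Qs_i)\}.
\end{aligned}
\end{equation}
Deterministic initial states are included. The units of $\Ys$ are independent, and $\Ys_t\sim\nu$ at all times. Let $\delta_t$ be the vector with entries $\PP(Y_{it}\ne\Ys_{it})$.

\begin{theo}[Mean-field approximation]\label{theo:main}
Let Assumptions \ref{a:mdp}--\ref{a:infl} hold.
\begin{enumerate}
\item Under Assumption \ref{a:stab}, for all $x$ and $t$,
\begin{equation}\label{eq:main}
|\delta_t|_q\le C\big(\rho^t|x-\Ps|_q+\sigma+\eta\big),\qquad\text{and}\qquad W_{L_1}(\mu,\nu)\le Cn(\sigma+\eta).
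\end{equation}
If $q=\infty$, then also $W_{d_{E,k}}(\mu,\nu)\le C\{d_{\max}(\sqrt k\,\sigma+\eta)+k\}$ for every integer $k\ge1$.
\item Conversely, suppose that $|\delta_t|_q\le C_1(\rho_1^t|x-\Ps|_q+\sigma)$ for all $x$ and $t$, where $\rho_1<1$. Then Assumption \ref{a:stab} holds with $\eta=C_2\sigma$, where $m$ and $C_2$ depend only on $C_1,\rho_1,K$.
\end{enumerate}
\end{theo}

Thus the trial relaxes geometrically to within $\oo(\sigma)$ of the product law if and only if its mean-field system is stable with slack $\oo(\sigma)$. Under \eqref{eq:lw} we have $\eta=0$ and $\sigma\le L_n\sqrt{D_n}$. The theorem then gives $W_{L_1}=\oo(n\sqrt{L_n})$ and $W_{d_{E,k}}=\oo(\sqrt{kD_n})$. These are the rates of Theorems 3 and 4 of \citet{lw}, which treat $k=1$ and $k=3$.

Without contraction, the expected number of disagreements in \eqref{eq:coupling} can grow from one step to the next. Nor can stability be applied to $Y_t$ itself, since a binary vector need not be close to $\Ps$. The proof therefore splits $Y_t$ into a part that follows $F$ approximately and a remainder that averages out over neighborhoods. A truncation argument turns stability in the maximum norm into a contraction of high moments, which avoids a union bound over units.

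\subsection{Approximate independence}

For the remaining results we use a common scale $D\ge1$, and we bound the activation probabilities away from zero and one. \citet{lw} impose the latter condition only for their results on estimating the total effect.

\begin{assu}[Scaling]\label{a:scale}
Assumptions \ref{a:infl} and \ref{a:stab} hold with $q=\infty$, $d_{\max}\le D$, $\ell_i=K/D$ and $\eta\le K/D$. Moreover, $\kappa\le f_i\le1-\kappa$ for some $\kappa\in(0,1/2)$.
\end{assu}

Some statements also use their smoothness condition. Primes on $f_i$ denote derivatives in $z$.

\begin{assu}[Smoothness]\label{a:smooth}
$|f_i''(y,w,z)|\le K/D^2$ for all $i,y,w,z$.
\end{assu}

Example \ref{ex:sat} satisfies both with $K=\max(\lambda,\lambda^2)$. Define a second product law by
\[
\bar g_i(y)=\E_\mu\, g_i(y,Z_i),\qquad \bar P_i=\frac{\bar g_i(0)}{1-\bar g_i(1)+\bar g_i(0)},\qquad \bar\nu=\bigotimes_i\Ber(\bar P_i).
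\]
This would be the stationary law if each unit drew a fresh exposure from its stationary distribution in every period.

\begin{theo}[Relative entropy]\label{theo:entropy}
Under Assumptions \ref{a:mdp}--\ref{a:scale}, every set $S$ of units satisfies $H(\mu_S\mid\nu_S)\le C|S|/D$ and
\begin{equation}\label{eq:entropy}
H(\mu_S\mid\bar\nu_S)\le C\min\Big\{\frac{|S|}{D},\frac{|S|^2}{D^2}\Big\}.
\end{equation}
If Assumption \ref{a:smooth} also holds, then $|\E_\mu Y-\Ps|_\infty\le C/D$, and \eqref{eq:entropy} holds with $\nu$ in place of $\bar\nu$.
\end{theo}

By Pinsker's inequality, $\mu_S$ is within $C|S|/D$ of a product law in total variation. So any $o(D)$ units are asymptotically independent, wherever they lie in the graph. The next result shows that the rates in both theorems are sharp, and that the last assertion of Theorem \ref{theo:entropy} fails without smoothness.

\begin{prop}[Sharpness]\label{prop:sharp}
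The following systems satisfy Assumption \ref{a:stab} for all $q$, with $m=1$, $\eta=0$ and $\Ps_i=1/2$.
\begin{enumerate}
\item On any graph, let $\ell_i\le1/(2d_{\max})$ and $f_i=\frac12+\ell_i|z-d_i/2|$. Then $\E_\mu Y_i-\Ps_i\ge c\sigma_i$ for every $i$.
\item On a disjoint union of complete bipartite graphs $K_{D,D}$, with $D$ larger than an absolute constant, let $f_i=\frac14+z/(2D)$. Then $\bar\nu=\nu$ and $W_{L_1}(\mu,\nu)\ge cn/\sqrt D$. For each $2\le k\le n/2$, some set $S$ of size $k$ has $H(\mu_S\mid\nu_S)\ge c\min\{k/D,k^2/D^2\}$.
\end{enumerate}
\end{prop}

\section{Characterization and estimation of the causal estimands}\label{sec:causal}

Unless stated otherwise, stability is assumed only at the policy $\pi$ used in the trial.

\subsection{The long-term direct effect}

Theorem 6 of \citet{lw} approximates $\E_{\mu(\pi_i=\gamma,\pi_{-i})}Y_i$ by
\[
\Psi_i(\gamma)=\frac{\E_{\mu(\pi)}f_i(0,\gamma,Z_i)}{1-\E_{\mu(\pi)}[f_i(1,\gamma,Z_i)-f_i(0,\gamma,Z_i)]},
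\]
with error $\oo(D^{-1/2})$ under \eqref{eq:lw}. The formula is both more general and more accurate than this.

\begin{theo}[Long-term direct effect characterization]\label{theo:lde}
Under Assumptions \ref{a:mdp}--\ref{a:scale}, uniformly in $i$ and $\gamma\in[0,1]$,
\[
\E_{\mu(\pi_i=\gamma,\pi_{-i})}Y_i=\Psi_i(\gamma)+\oo(D^{-1/2}).
\]
The error is $\oo(D^{-1})$ if either Assumption \ref{a:smooth} holds or $B+K<1$.
\end{theo}

Averaging over $i$ gives $\tau_{\LDE}(\gamma_1,\gamma_2)=n^{-1}\sum_i(\Psi_i(\gamma_1)-\Psi_i(\gamma_2))$ up to the same error.

\subsection{The long-term total effect}

Suppose first that our assumptions hold at both $\pi$ and $\pi'$. Then $\tau_{\LTE}(\pi',\pi)$ equals $n^{-1}\one^\top(\Ps(\pi')-\Ps(\pi))$ up to $\oo(\sigma+\eta)$ by Theorem \ref{theo:main}, and up to $\oo(1/D)$ in the smooth case of Theorem \ref{theo:entropy}.

For a small change of policy, stability at $\pi$ suffices. Let $\pi+\Delta v\in[0,1]^n$ with $|v|_\infty\le1$ and $\Delta>0$. The derivatives of the mean-field map at $\Ps$, in the state and in the policy direction $v$, are
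\begin{equation}\label{eq:J}
\begin{aligned}
J&=\diag\big(f_i(1,\pi_i,\Qs_i)-f_i(0,\pi_i,\Qs_i)\big)+\diag\big(f_i'(\Ps_i,\pi_i,\Qs_i)\big)A,\\
u_i&=v_i\big(f_i(\Ps_i,1,\Qs_i)-f_i(\Ps_i,0,\Qs_i)\big).
\end{aligned}
\end{equation}

\begin{theo}[Long-term total effect characterization]\label{theo:lte}
Under Assumptions \ref{a:mdp}--\ref{a:smooth} with $\eta=0$, the matrix $I-J$ is invertible and
\[
\frac{\tau_{\LTE}(\pi+\Delta v,\pi)}{\Delta}=\frac1n\one^\top(I-J)^{-1}u+\oo\Big(\frac1{\Delta D}+\Delta\Big).
\]
\end{theo}

To estimate the right side we use unit-level regressions, as \citet{lw} do. Run the trial for $2T$ periods from any initial state, and keep the times $T\le t<2T$. Let $\hat P_i$ be the average of $Y_{it}$. Among the times with $(Y_{it},W_{it})=(y,w)$, let $\hat f_i(y,w)$ be the average of $Y_{i,t+1}$. Over the same times, let $\hat f_i'(y,w)$ be the least squares slope of $Y_{i,t+1}$ on $Z_{it}$ with an intercept, clipped to $[-K/D,K/D]$. Undefined quantities are set to zero.

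Extend these estimates affinely in each of $y$ and $w$, and substitute them for $\Ps_i$, $f_i(\cdot,\cdot,\Qs_i)$ and $f_i'(\cdot,\cdot,\Qs_i)$ in \eqref{eq:J}. This gives $\hat J$ and $\hat u$. Since $I-J$ need not be diagonally dominant, we invert by a truncated series:
\[
\hat\tau_{\LTE}=\frac\Delta n\one^\top\sum_{s=0}^N\hat J^s\hat u,\qquad
N=\lceil\log^2(1/\varepsilon)\rceil,\qquad \varepsilon=\sqrt{\frac DT}+\frac1{\sqrt D}.
\]

\begin{theo}[Long-term total effect estimation]\label{theo:est}
Under the conditions of Theorem \ref{theo:lte}, suppose that $\pi_i\in[\kappa,1-\kappa]$ and $d_i\ge\kappa D$ for all $i$, and that $\varepsilon\le1$. Then
\[
\frac1\Delta\,\E\big|\hat\tau_{\LTE}-\tau_{\LTE}(\pi+\Delta v,\pi)\big|\le C\Big(\frac1{\Delta D}+\Delta+\sqrt{\frac DT}+\frac1{\sqrt D}\Big).
\]
\end{theo}

Theorem 12 of \citet{lw} assumes \eqref{eq:lw}, and its bound is at least of order $1/(\Delta\sqrt D)+\Delta+D/\sqrt T$. At the best choice of $\Delta$ this is $D^{-1/4}+D/\sqrt T$, while Theorem \ref{theo:est} gives $D^{-1/2}+\sqrt{D/T}$.

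\section{Discussion}

The mean-field analysis of an MRT requires a stable deterministic system, and does not require weak peer effects. For smooth activation functions, the causal estimands are also an order more accurate than the Wasserstein bound suggests, although that bound is sharp.

The results have some limits. The converse in Theorem \ref{theo:main} concerns the time-uniform bound, and we do not claim that stability is necessary for the stationary bound alone. Our constants grow quickly with $m$ and $K$, so the explicit constants of \citet{lw} remain preferable when \eqref{eq:lw} holds. We do not claim that the rate in Theorem \ref{theo:est} is optimal. Finally, our proofs neither use nor establish rapid mixing of the full chain. It would be interesting to know whether stability and smoothness imply it for large $D$.

\appendix
\section{Proofs}

\subsection{Some Lemmas}

We use two standard inequalities, also conditionally. If $\xi_j$ are independent centered Bernoulli variables and $|c_j|\le1$, then symmetrization and Khintchine's inequality give
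\begin{equation}\label{eq:khin}
\Big\|\sum_{j\in S}c_j\xi_j\Big\|_p\le\sqrt{p|S|}\qquad(p\ge1).
\end{equation}
For martingale differences $\xi_k$ and $p\ge2$, Burkholder's inequality gives $\|\sum_k\xi_k\|_p\le p\|(\sum_k\xi_k^2)^{1/2}\|_p$ \citep{burk}.

For a random vector $X$, define the norm $[X]_p=|(\|X_i\|_p)_i|_q$. Assumption \ref{a:infl} and Minkowski's inequality give
\begin{equation}\label{eq:lip}
|F(x)-F(x')|\le(BI+\Lambda)|x-x'|,\qquad [\Lambda X]_p\le K[X]_p .
\end{equation}
In particular, $F$ is $(1+K)$-Lipschitz for $[\cdot]_p$.

In the construction \eqref{eq:coupling}, let $\F_t$ be generated by the uniform variables up to time $t$, with $\F_{-1}$ trivial. Put $\hat x_t=\E[Y_t\mid\F_{t-1}]$ and $\xi_t=Y_t-\hat x_t$. Thus $\hat x_0=x$ and $\hat x_{t+1}=F(Y_t)$. Given $\F_{t-1}$, the coordinates of $\xi_t$ are independent centered Bernoulli variables.

\begin{lemm}[Short horizons]\label{lem:short}
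Under Assumptions \ref{a:mdp}--\ref{a:infl}, for $t,r\ge0$ and $p\ge1$,
\[
[\Lambda(Y_{t+r}-F^r(\hat x_t))]_p\le(2+K)^r\sqrt p\,\sigma,\qquad |\E Y_r-F^r(x)|_q\le(2+K)^r\sigma .
\]
\end{lemm}

\begin{proof}
Take $t=0$ first, and let $G_r=Y_r-F^r(x)$. Then $G_0=\xi_0$ and
\[
G_{j,r+1}=\xi_{j,r+1}+\beta_j\big((AF^r(x))_j\big)G_{jr}+w_{jr},\qquad |w_r|\le|\Lambda G_r|.
\]
Hence $G_r=\sum_{s\le r}c_{s,r}\circ\xi_s+\sum_{s<r}c_{s+1,r}\circ w_s$ for deterministic vectors with $|c_{s,r}|\le1$. Let $v_r=(\|(\Lambda G_r)_i\|_p)_i$ and $\vec\sigma=(\sigma_i)_i$. By \eqref{eq:khin},
\[
v_r\le(r+1)\sqrt p\,\vec\sigma+\Lambda\sum_{s<r}v_s .
\]
Since $(2I+\Lambda)^r=I+(I+\Lambda)\sum_{s<r}(2I+\Lambda)^s$, induction gives $v_r\le\sqrt p\,(2I+\Lambda)^r\vec\sigma$. This coordinatewise bound does not depend on $x$. Applying it conditionally on $\F_{t-1}$ proves the first claim. The second follows from $|\E G_r|\le\sum_{s<r}v_s$ with $p=1$.
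\end{proof}

The next proof uses the truncation device familiar from the Marcinkiewicz interpolation theorem.

\begin{lemm}[Stability in moments]\label{lem:lift}
Let Assumptions \ref{a:infl} and \ref{a:stab} hold, and put $k=3m$. Suppose that $p=q<\infty$, or that $q=\infty$ and $2^p\ge8(1+K)^k$. Then every random $X\in[0,1]^n$ satisfies
\[
[F^k(X)-\Ps]_p\le\tfrac12[X-\Ps]_p+2\eta .
\]
\end{lemm}

\begin{proof}
Iteration gives $|F^k(x)-\Ps|_q\le\frac18|x-\Ps|_q+2\eta$. If $p=q$, take $L^q$ norms and use Fubini's theorem.

Let $q=\infty$ and fix $i$. Let $(\gamma_j)_j$ be row $i$ of $(I+\Lambda)^k$. Its sum $\gamma$ lies in $[1,(1+K)^k]$. Put $b_j=|X_j-\Ps_j|$ and $a=(\gamma^{-1}\sum_j\gamma_jb_j^p)^{1/p}$. Let $X'_j$ be the point of $[\Ps_j-2a,\Ps_j+2a]$ nearest to $X_j$, so that $X'\in[0,1]^n$. Stability at $X'$ and \eqref{eq:lip} give
\[
|F^k_i(X)-\Ps_i|\le\frac a4+2\eta+\sum_j\gamma_j(b_j-2a)_+ .
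\]
The last sum is zero if $a=0$. Otherwise, $(b-2a)_+\le b^p/(2a)^{p-1}$ bounds it by $\gamma2^{1-p}a\le a/4$. Finally, $\|a\|_p\le\max_j\|b_j\|_p=[X-\Ps]_p$.
\end{proof}

\begin{lemm}[Entropy of a marginal]\label{lem:ent}
Let $\PP$ and $\QQ$ be two laws for an initial variable followed by finitely many bits $b_k$. The initial variable has the same law under both and determines the number of bits. Let $p_k,q_k\in[\kappa/2,1-\kappa/2]$ be the probabilities of $b_k=1$ given the past under $\PP$ and $\QQ$. Put
\[
M=\sum_k(p_k-q_k)\frac{b_k-q_k}{q_k(1-q_k)},\qquad \Sigma=\sum_k(p_k-q_k)^2 .
\]
Then for every sub-$\sigma$-field $\G$,
\[
H(\PP|_\G\mid\QQ|_\G)\le C\big(\E_\QQ\big[\E_\QQ[M\mid\G]^2\big]+\E_\QQ\Sigma^2+\E_\PP\Sigma^2\big),
\]
provided that the last two terms are finite.
\end{lemm}

\begin{proof}
The $k$th factor of $d\PP/d\QQ$ is one plus the $k$th summand of $M$, and it is at least $\kappa/2$. So $\lambda=\log(d\PP/d\QQ)$ satisfies $|\lambda-M|\le C\Sigma$. The $k$th summand has conditional mean zero under $\QQ$, and $(p_k-q_k)^2/(q_k(1-q_k))$ under $\PP$. Under either law, therefore, $\lambda=\tilde M+\oo(\Sigma)$, where $\tilde M$ is a sum of martingale differences bounded by $C|p_k-q_k|$. We have $\lambda^4\wedge\lambda^2\le C(\tilde M^4+\Sigma^2)$, so Burkholder's inequality gives
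\begin{equation}\label{eq:lambda}
\E[\lambda^4\wedge\lambda^2]\le C\,\E\Sigma^2\qquad\text{under either law.}
\end{equation}

Let $\phi(x)=(1+x)\log(1+x)-x$. The entropy to be bounded is $\E_\QQ\phi(a+b)$, where
\[
a=\E_\QQ[\lambda\mid\G],\qquad b=\E_\QQ[e^\lambda-1-\lambda\mid\G]\ge0.
\]
The function $\phi$ is convex and at most $x^2$. On $[0,\infty)$ it is increasing and satisfies $\phi(2x)\le4\phi(x)$. Treating $b\le|a|$ and $b>|a|$ separately gives $\phi(a+b)\le4a^2+4\phi(b)$.

For the first term, $a^2\le2\E_\QQ[M\mid\G]^2+C\E_\QQ[\Sigma^2\mid\G]$. For the second, $\phi(e^\lambda-1-\lambda)$ is at most $\lambda^4$ if $|\lambda|\le1$, at most $\lambda^2$ if $\lambda<-1$, and at most $\lambda e^\lambda$ if $\lambda>1$. By Jensen's inequality,
\[
\E_\QQ\phi(b)\le\E_\QQ[(1+e^\lambda)(\lambda^4\wedge\lambda^2)]=\E_\QQ[\lambda^4\wedge\lambda^2]+\E_\PP[\lambda^4\wedge\lambda^2].
\]
Now apply \eqref{eq:lambda}.
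\end{proof}

\subsection{Proof of Proposition \ref{prop:suff}}

The first case follows from \eqref{eq:lip}. For the second we use the classical argument for concave monotone maps \citep{kras}. The map $F$ is monotone, and $\Ps\ge\kappa$. For $\lambda\in[0,1]$ and $z=(Ax)_i$,
\[
F_i(\lambda x)=g_i(0,\lambda z)+\lambda x_i\beta_i(\lambda z)\ge\lambda F_i(x)+(1-\lambda)\kappa\ge\lambda'F_i(x),\qquad \lambda'=\lambda+(1-\lambda)\kappa.
\]
Let $r(x)=\max_i|x_i-\Ps_i|/\max(x_i,\Ps_i)$. Then $r(x)\le1-\lambda$ if and only if $\lambda\Ps\le x$ and $\lambda x\le\Ps$. Applying $F$ to these inequalities gives $\lambda'\Ps\le F(x)$ and $\lambda'F(x)\le\Ps$. Hence $r(F(x))\le(1-\kappa)r(x)$. Since $|x-\Ps|_\infty\le r(x)\le\kappa^{-1}|x-\Ps|_\infty$, the stated $m$ suffices. \qed

\subsection{Proof of Theorem \ref{theo:main}}

For part 2, note that $|\E Y_m-\Ps|\le\delta_m$. Lemma \ref{lem:short} then gives
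\[
|F^m(x)-\Ps|_q\le C_1\rho_1^m|x-\Ps|_q+(C_1+(2+K)^m)\sigma,
\]
and we choose $m$ with $C_1\rho_1^m\le1/2$.

For part 1, we may assume $\eta>0$ and pass to the limit afterwards. Take $k$ and $p$ as in Lemma \ref{lem:lift}. Fix $\rho\in(B,1)$ with $\rho^k\ge3/4$. The main step is to show that
\begin{equation}\label{eq:field}
e_t:=[\Lambda(Y_t-\Ps)]_p\le Cb_t,\qquad b_t:=\rho^t|x-\Ps|_q+\sqrt p\,\sigma+\eta,
\end{equation}
with $C$ independent of $p$.

\paragraph{Step 1: decomposition.}
Define $X_0=x$ and $X_{i,t+1}=g_i(X_{it},Z_{it})$, using the realized exposures. Let $R_t=Y_t-X_t$, $a_t=[X_t-\Ps]_p$ and $\chi_t=[\Lambda R_t]_p$. Then
\begin{equation}\label{eq:e}
e_t\le Ka_t+\chi_t .
\end{equation}
We have $|X_{t+1}-F(X_t)|\le|\Lambda R_t|$. So \eqref{eq:lip} and Lemma \ref{lem:lift} give
\begin{equation}\label{eq:a}
a_{t+k}\le\tfrac12a_t+2\eta+(1+K)^k\sum_{r<k}\chi_{t+r},\qquad
a_t\le(1+K)^k\Big(a_0+\sum_{r<t}\chi_r\Big)\quad\text{for }t<k.
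\end{equation}

\paragraph{Step 2: the remainder.}
Since $R_0=\xi_0$ and $R_{j,t+1}=\beta_j(Z_{jt})R_{jt}+\xi_{j,t+1}$,
\[
R_t=\sum_{s=0}^t\Pi_{t,s}\circ\xi_{t-s},\qquad (\Pi_{t,s})_j=\prod_{r=0}^{s-1}\beta_j(Z_{j,t-s+r}).
\]
The weight $\Pi_{t,s}$ depends on $\xi_{t-s}$, so \eqref{eq:khin} does not apply directly. We compare it with two $\F_{t-s-1}$-measurable weights, using that $\beta_j$ is $2\ell_j$-Lipschitz and $|\xi_{t-s}|\le1$.

First replace each $Z_{t-s+r}$ by its forecast $AF^r(\hat x_{t-s})$. By \eqref{eq:khin} and Lemma \ref{lem:short},
\[
[\Lambda(\Pi_{t,s}\circ\xi_{t-s})]_p\le\sqrt p\,\sigma+2K\sum_{r<s}(2+K)^r\sqrt p\,\sigma\le2(2+K)^s\sqrt p\,\sigma .
\]
Alternatively, replace each $Z_{t-s+r}$ by $\Qs$. Since $|\beta_j|\le B$,
\[
[\Lambda(\Pi_{t,s}\circ\xi_{t-s})]_p\le B^s\sqrt p\,\sigma+2KB^{s-1}\sum_{r=1}^se_{t-r}.
\]
Use the first bound for $s\le h$ and the second for $s>h$. With $C_h$ depending only on $h,B,K$,
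\begin{equation}\label{eq:chi}
\chi_t\le C_h\sqrt p\,\sigma+2K\sum_{s=h+1}^tB^{s-1}\sum_{r=1}^se_{t-r}.
\end{equation}

\paragraph{Step 3: closing the inequalities.}
Fix a finite horizon, and let $\bar e,\bar a,\bar\chi$ be the maxima of $e_t/b_t$, $a_t/b_t$ and $\chi_t/b_t$ up to that horizon. The sequence $b_t$ is nonincreasing, and $b_{t-r}\le\rho^{-r}b_t$. So \eqref{eq:a} gives $\bar a\le\frac23\bar a+C(1+\bar\chi)$. With \eqref{eq:e}, this yields $\bar e\le C'(1+\bar\chi)$, where $C'$ does not depend on $h$. By \eqref{eq:chi},
\[
\bar\chi\le C_h+2K\bar e\sum_{s>h}sB^{s-1}\rho^{-s}.
\]
Since $B<\rho$, we can choose $h$ so that the coefficient of $\bar e$ is at most $1/(2C')$. Then $\bar e\le2C'(1+C_h)$ for every horizon, which proves \eqref{eq:field}. When $q=\infty$, monotonicity of $L^p$ norms extends \eqref{eq:field} to all $p\ge1$.

\paragraph{Step 4: the coupling.}
We have $\delta_0=|x-\Ps|$ and
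\begin{equation}\label{eq:dis}
\PP(Y_{i,t+1}\ne\Ys_{i,t+1}\mid\F_t)\le B\,\one\{Y_{it}\ne\Ys_{it}\}+|(\Lambda(Y_t-\Ps))_i| .
\end{equation}
Thus $|\delta_{t+1}|_q\le B|\delta_t|_q+e_t$, which gives the first bound in \eqref{eq:main}. The pair $(Y_t,\Ys_t)$ is a finite Markov chain that can reach the all-ones state in one step from anywhere. It therefore converges to a stationary law, which is a coupling of $\mu$ and $\nu$. Letting $t\to\infty$ and using $|\cdot|_1\le|\cdot|_q$ gives the bound on $W_{L_1}$.

Now let $q=\infty$, and let $k$ denote any positive integer. A sum $N$ of independent Bernoulli variables with total mean $\lambda$ satisfies $\|N\|_k\le\lambda+k$. This follows by induction from $\E N^k\le\lambda\,\E(1+N)^{k-1}$. Apply it conditionally to the number $N_i$ of disagreements in $\mathcal N_i$ under the stationary coupling. By \eqref{eq:dis} and \eqref{eq:field},
\[
\|N_i\|_k\le B\|N_i\|_k+Cd_{\max}(\sqrt k\,\sigma+\eta)+k .
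\]
Rearranging gives the bound on $W_{d_{E,k}}$. \qed

\subsection{Proof of Theorem \ref{theo:entropy}}

Under Assumption \ref{a:scale} we have $\sigma\le K/\sqrt D$. Letting $t\to\infty$ in \eqref{eq:field} gives
\begin{equation}\label{eq:Z}
\|Z_i-\Qs_i\|_p\le C\sqrt{pD}\qquad\text{under }\mu .
\end{equation}
Hence $|\bar g_i(y)-g_i(y,\Qs_i)|\le C/\sqrt D$ and $|\bar P_i-\Ps_i|\le C/\sqrt D$. We may assume that $S$ is nonempty.

\paragraph{Step 1: resets.}
We use the splitting construction \citep{numm}. Write $g_i=\kappa/2+(1-\kappa)h_i$ and $\bar g_i=\kappa/2+(1-\kappa)\bar h_i$, so that $h_i,\bar h_i\in[\kappa/2,1-\kappa/2]$. Each update of unit $i$ is, independently with probability $\kappa$, a \emph{reset}, whose outcome is a fair coin. Otherwise its outcome has mean $h_i$.

Run the stationary chain at times $t\le0$. For $i\in S$, let $t_i\le0$ be the last time at which its outcome came from a reset. Let $S_t=\{i\in S:t_i\le t\}$ be the set of units in $S$ with no reset in $(t,0]$. Since $i\in S_t$ has probability $(1-\kappa)^{|t|}$,
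\begin{equation}\label{eq:St}
\big\||S_t|\big\|_2\le|S|(1-\kappa)^{|t|/2}.
\end{equation}
Given $(t_i)_{i\in S}$, the chain has its stationary law up to time $t_*=\min_it_i-1$. Afterwards, a unit $i\in S$ is updated by $g_i$ before time $t_i$, by a fair coin at $t_i$, and by $h_i$ after $t_i$. Every other unit $j$ is updated by $g_j$.

\paragraph{Step 2: two laws.}
We define laws $\PP$ and $\QQ$ for the times $(t_i)$, a process $(V_t)_{t\le0}$ in $\{0,1\}^n$, and bits $\omega_{it}$ for $i\in S$ and $t_i\le t\le0$. In terms of these, set
\[
Y_{it}=\omega_{it}\ \text{ if }i\in S_t,\qquad Y_{it}=V_{it}\ \text{ otherwise.}
\]
Under both laws, the $t_i$ are distributed as above. Given them, $(V_t)_{t\le t_*}$ is the stationary chain, and the $\omega_{it_i}$ are independent fair coins. For $t_*\le t<0$, the remaining bits at time $t+1$ are conditionally independent given the past, with the following means:
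\[
\begin{array}{l|ll}
&\PP&\QQ\\\hline
V_{j,t+1},\ \ 1\le j\le n\quad& g_j(V_{jt},(AY_t)_j)\quad& g_j(V_{jt},(AV_t)_j)\\
\omega_{i,t+1},\ \ i\in S_t& h_i(\omega_{it},(AY_t)_i)&\bar h_i(\omega_{it})
\end{array}
\]
Let $\G$ be generated by $(t_i)$ and $\omega$. The construction has two properties.
\begin{itemize}
\item[(P)] Under $\PP$, the pair $((t_i),Y)$ has the law described in Step 1. In particular $(Y_s)_{s\le t}$ is a stationary chain independent of $S_t$, because $S_t$ depends only on resets after time $t$.
\item[(Q)] Under $\QQ$, the process $V$ is a stationary chain independent of $\G$. The pairs $(t_i,\omega_{i\cdot})$ are independent, and each is the segment since the last reset of a stationary two-state chain with transition function $\bar g_i$. So, given $S_t$, the bits $\omega_{it}$ for $i\in S_t$ are independent $\Ber(\bar P_i)$.
\end{itemize}
Since $S_0=S$, the vector $(\omega_{i0})_{i\in S}$ has law $\mu_S$ under $\PP$ and $\bar\nu_S$ under $\QQ$. Therefore $H(\mu_S\mid\bar\nu_S)\le H(\PP|_\G\mid\QQ|_\G)$.

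\paragraph{Step 3: the linear bound.}
Apply the chain rule to the bits of $\omega$ in time order. Under $\PP$, the mean of $\omega_{i,t+1}$ given the reset times and the earlier bits of $\omega$ is a conditional expectation of $h_i(\omega_{it},(AY_t)_i)$. We use Jensen's inequality and $H(\Ber(a)\mid\Ber(b))\le(a-b)^2/(b(1-b))$. With (P), \eqref{eq:Z} and \eqref{eq:St}, this gives
\[
H(\PP|_\G\mid\QQ|_\G)\le C\sum_{t<0}\E_\PP\sum_{i\in S_t}\big(h_i(\omega_{it},(AY_t)_i)-\bar h_i(\omega_{it})\big)^2\le\frac CD\sum_{t<0}\E|S_t|\le\frac{C|S|}D .
\]
The same argument with $h_i(\cdot,\Qs_i)$ in place of $\bar h_i$ gives $H(\mu_S\mid\nu_S)\le C|S|/D$. It remains to prove the quadratic bound for $|S|\le D$, for which we use Lemma \ref{lem:ent}.

\paragraph{Step 4: the sum of squares.}
We claim that under either law, conditionally on $S_t$, every $S'\subseteq S_t$ and every $i$ satisfy
\begin{equation}\label{eq:four}
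\Big\|\sum_{j\in S'}(Y_{jt}-V_{jt})\Big\|_4\le C\sqrt{|S'|},\qquad \|(AY_t)_i-\Qs_i\|_4\le C\sqrt D .
\end{equation}
To see this, consider any bits $X_{js}$, $s\le t$, that are updated conditionally independently, in some filtration, with means $g_j(X_{js},Z'_{js})$. Suppose that $\|Z'_{js}-\Qs_j\|_4\le C\sqrt D$ for $s<t$. Then
\begin{equation}\label{eq:ar}
X_{j,s+1}-\Ps_j=\beta_j(\Qs_j)(X_{js}-\Ps_j)+w_{js}+\xi'_{j,s+1},\qquad |w_{js}|\le\frac KD|Z'_{js}-\Qs_j|,
\end{equation}
where the $\xi'_{j,s+1}$ are conditionally independent centered Bernoulli variables. Unrolling, and using \eqref{eq:khin} and $|S'|\le D$,
\[
\Big\|\sum_{j\in S'}(X_{jt}-\Ps_j)\Big\|_4\le\sum_{r\ge0}B^r\Big(2\sqrt{|S'|}+\frac{C|S'|}{\sqrt D}\Big)\le C\sqrt{|S'|}.
\]
Given $S_t$, this applies to the stationary chains $Y$ under $\PP$ and $V$ under $\QQ$. It also applies to $V$ under $\PP$, in the filtration that contains the reset times, with $Z'_s=AY_s$; the moment condition holds by (P) and \eqref{eq:Z}. For $Y$ under $\QQ$, the same bound follows from (Q) and $|\bar P_j-\Ps_j|\le C/\sqrt D$. This proves the first part of \eqref{eq:four}. The second is \eqref{eq:Z} under $\PP$. Under $\QQ$ it follows from $AY_t=AV_t+A(Y_t-V_t)$ and the first part.

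The bits at time $t+1$ contribute to $\Sigma$ at most
\[
\frac C{D^2}\sum_{j=1}^n(A(Y_t-V_t))_j^2+\frac C{D^2}\sum_{i\in S_t}\big(((AY_t)_i-\Qs_i)^2+D\big).
\]
The vector $Y_t-V_t$ is supported on $S_t$, and $\sum_j|S_t\cap\mathcal N_j|\le D|S_t|$. By \eqref{eq:four}, this contribution has conditional $L^2$ norm at most $C|S_t|/D$. Summing over $t$ with \eqref{eq:St} gives $\|\Sigma\|_2\le C|S|/D$ under both laws.

\paragraph{Step 5: the linear term.}
We now work under $\QQ$. By (Q), the summands of $M$ that belong to bits of $V$ have mean zero given $\G$. For a bit $\omega_{i,t+1}$, the factor $(b_k-q_k)/(q_k(1-q_k))$ is $\G$-measurable, and
\[
p_k-q_k=\big\{h_i(\omega_{it},(AV_t)_i)-\bar h_i(\omega_{it})\big\}+\big\{h_i(\omega_{it},(AY_t)_i)-h_i(\omega_{it},(AV_t)_i)\big\}.
\]
The first bracket has mean zero given $\G$, by (Q) and the definition of $\bar h_i$. Hence $\E_\QQ[M\mid\G]=\E_\QQ[M'\mid\G]$, where $M'$ is the martingale sum formed from the second brackets. By orthogonality of its increments, \eqref{eq:four} and \eqref{eq:St},
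\[
\E_\QQ (M')^2\le\frac C{D^2}\sum_{t<0}\E_\QQ\sum_{i\in S_t}(A(Y_t-V_t))_i^2\le\frac C{D^2}\sum_{t<0}\E|S_t|^2\le\frac{C|S|^2}{D^2}.
\]
Lemma \ref{lem:ent} now gives \eqref{eq:entropy}.

\paragraph{Step 6: the smooth case.}
Pinsker's inequality with $|S|=1$ gives $|\E_\mu Y-\bar P|_\infty\le C/D$. So $\E_\mu Z_i=(A\bar P)_i+\oo(1)$. Under Assumption \ref{a:smooth}, Taylor's theorem at $\E_\mu Z_i$ and \eqref{eq:Z} give $\bar g_i(y)=g_i(y,(A\bar P)_i)+\oo(1/D)$. Since $\bar P_i=\bar g_i(\bar P_i)$, we get $|F(\bar P)-\bar P|_\infty\le C/D$, and then $|F^m(\bar P)-\bar P|_\infty\le C/D$ by \eqref{eq:lip}. Stability yields
\[
|\bar P-\Ps|_\infty\le\tfrac12|\bar P-\Ps|_\infty+C/D .
\]
Thus $|\E_\mu Y-\Ps|_\infty\le C/D$. Finally, every product law $\nu'$ satisfies
\[
H(\mu_S\mid\nu'_S)=H\Big(\mu_S\ \Big|\ \bigotimes_{i\in S}\mu_i\Big)+\sum_{i\in S}H(\mu_i\mid\nu_i').
\]
Using this for $\nu$ and $\bar\nu$ gives $H(\mu_S\mid\nu_S)\le H(\mu_S\mid\bar\nu_S)+C|S|/D^2$. \qed

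\subsection{Proof of Proposition \ref{prop:sharp}}

In both systems, $F$ is $\frac12$-Lipschitz in every $|\cdot|_q$ and fixes the vector with entries $1/2$. Given the previous state, $Z_i$ is a sum of $d_i$ independent Bernoulli variables with means in $[1/4,3/4]$.

For part 1, we may assume $d_i\ge1$. Let $G$ be the difference of two conditionally independent copies of $Z_i$. Then $\E G^2\ge cd_i$ and $\E G^4\le Cd_i^2$. By H\"older's inequality,
\[
\E_\mu Y_i-\tfrac12=\ell_i\E|Z_i-d_i/2|\ge\frac{\ell_i}2\E|G|\ge\frac{\ell_i(\E G^2)^{3/2}}{2(\E G^4)^{1/2}}\ge c\sigma_i .
\]

For part 2, linearity gives $\E_\mu Y=\bar P=\Ps$. Let $S$ consist of $k$ units on one side of a component. Given the previous state, the signs $s_j=2Y_j-1$, $j\in S$, are independent with common mean $\Theta=Z/D-1/2$, where $Z$ is their previous exposure. We have $\E\Theta^2\ge3/(16D)$, and $\E\Theta^4\le C/D^2$ by \eqref{eq:Z}. Consider
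\[
\varphi=\operatorname{Re}\prod_{j\in S}(1+\mathrm is_j/\sqrt k).
\]
It satisfies $|\varphi|\le\sqrt e$ and $\E_\nu\varphi=1$, and one flip changes it by at most $2\sqrt{e/k}$. The fourth derivative of $\theta\mapsto(1+\mathrm i\theta/\sqrt k)^k$ is bounded by $\sqrt e\,k^2$ on $[-1,1]$. So for a small constant $c_0$ and $2\le k\le c_0D$,
\[
\E_\nu\varphi-\E_\mu\varphi\ge\frac{k-1}2\E\Theta^2-k^2\E\Theta^4\ge\frac{ck}D .
\]
Pinsker's inequality gives the entropy bound for these $k$. Larger $k$ follow because the entropy is monotone in $S$ and additive over components. For $W_{L_1}$, take $k=\lfloor c_0D\rfloor$ and add one copy of $\varphi$ for each of the $n/(2D)$ components. The sum is $C/\sqrt D$-Lipschitz in Hamming distance, and its means under $\mu$ and $\nu$ differ by at least $cn/D$. \qed

\subsection{Proof of Theorem \ref{theo:lde}}

Let $\tilde F$ and $\tilde\mu$ belong to the policy with $\pi_i=\gamma$. We first show that $\tilde F$ is stable. Let $\tilde P$ agree with $\Ps$ off $i$ and solve $\tilde P_i=f_i(\tilde P_i,\gamma,\Qs_i)$. Given $x$, let $x'$ be $x$ with coordinate $i$ replaced by $\Ps_i$. Then $|x'-\Ps|_\infty\le|x-\tilde P|_\infty$. By stability and \eqref{eq:lip}, for some $\rho\in(B,1)$,
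\[
|F^t(x')-\Ps|_\infty\le C\rho^t|x-\tilde P|_\infty+C/D .
\]
The quantity $r_t=\max_{j\ne i}|\tilde F_j^t(x)-F_j^t(x')|$ satisfies $r_0=0$ and $r_{t+1}\le(1+K)r_t+K/D$. At coordinate $i$,
\[
|\tilde F^{t+1}_i(x)-\tilde P_i|\le B|\tilde F_i^t(x)-\tilde P_i|+K\big(r_t+|F^t(x')-\Ps|_\infty\big).
\]
Together these give $|\tilde F^t(x)-\tilde P|_\infty\le C\rho^t|x-\tilde P|_\infty+C(1+K)^t/D$. Fix $t$ with $C\rho^t\le1/2$. Any fixed point of $\tilde F$ is then within $C/D$ of $\tilde P$, and is stable with slack $C/D$. So Assumption \ref{a:scale} holds for the new policy, with larger constants $m$ and $K$. At its fixed point, the exposure of unit $i$ is $\Qs_i+\oo(1)$.

Apply Theorem \ref{theo:entropy} to $\tilde\mu$ with $S=\{i\}$. It shows that $\E_{\tilde\mu}Y_i$ is within $C/D$ of the formula for $\Psi_i(\gamma)$ with $\tilde\mu$ in place of $\mu$. The denominators are at least $1-B$. It therefore suffices to compare $\E f_i(y,\gamma,Z_i)$ under the two laws.

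By \eqref{eq:Z}, both expectations equal $f_i(y,\gamma,\Qs_i)+\oo(D^{-1/2})$. Under Assumption \ref{a:smooth}, Theorem \ref{theo:entropy} gives $\E Z_i=\Qs_i+\oo(1)$ under both laws, and Taylor's theorem improves the error to $\oo(1/D)$.

If instead $B+K<1$ for the original $K$, drive the two chains with the same uniform variables and take the stationary law of the pair. Then $\delta=\max_{j\ne i}\PP(Y_j\ne\tilde Y_j)$ satisfies $\delta\le(B+K)\delta+K/D$. Hence $\E|Z_i-\tilde Z_i|\le D\delta\le C$, and the expectations differ by $\oo(1/D)$. \qed

\subsection{Proof of Theorem \ref{theo:lte}}

The point $\Ps$ is interior and $\eta=0$. Differentiating the stability inequality at $\Ps$ gives $|J^m|_\infty\le1/2$. Hence
\begin{equation}\label{eq:Js}
|J^s|_\infty\le C2^{-s/m},\qquad |(I-J)^{-1}|_\infty\le C .
\end{equation}
The claim is now trivial for $\Delta$ above any fixed constant, so we take $\Delta$ small.

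Let $\tilde F$ be the mean-field map for $\pi+\Delta v$. By Assumptions \ref{a:scale} and \ref{a:smooth}, the derivative of $(x,\Delta)\mapsto\tilde F(x)$ is bounded by $C$ and is $C$-Lipschitz in the maximum norm. The same holds for any fixed iterate. Since $|J^{2m}|_\infty\le1/4$, there is a constant $r>0$ such that, for small $\Delta$, the map $\tilde F^{2m}$ is $\frac12$-Lipschitz on $\mathcal B=\{x\in[0,1]^n:|x-\Ps|_\infty\le r\}$.

We also have $|\tilde F^m(x)-\Ps|_\infty\le\frac12|x-\Ps|_\infty+C\Delta$, and so
\[
|\tilde F^{jm}(x)-\Ps|_\infty\le2^{-j}+2C\Delta\qquad\text{for all }x\text{ and }j.
\]
Thus any fixed point $\tilde P$ of $\tilde F$ has $|\tilde P-\Ps|_\infty\le2C\Delta$. For small $\Delta$, there is also a constant $j_0$ such that $\tilde F^{jm}(x)\in\mathcal B$ for all $x$ and all $j\ge j_0$. Consequently,
\[
|\tilde F^{(j_0+2j)m}(x)-\tilde P|_\infty\le2^{-j}(1+K)^{j_0m}|x-\tilde P|_\infty,
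\]
and $\tilde F$ is stable with zero slack.

Theorem \ref{theo:entropy} at both policies gives $\tau_{\LTE}=n^{-1}\one^\top(\tilde P-\Ps)+\oo(1/D)$. Taylor's theorem gives $\tilde P-\Ps=J(\tilde P-\Ps)+\Delta u+\oo(\Delta^2)$ in the maximum norm. The result follows from \eqref{eq:Js}. \qed

\subsection{Proof of Theorem \ref{theo:est}}

Write $X=\oo_*(a)$ if $\|X\|_p\le Cp^Ca$ for all $p\ge1$. By the Cauchy--Schwarz inequality, $\oo_*(a)\oo_*(b)=\oo_*(ab)$. Let $\langle\cdot\rangle$ denote the average over $T\le t<2T$. By Burkholder's inequality, such an average of martingale differences that are uniformly $\oo_*(1)$ is $\oo_*(T^{-1/2})$. Let $\mathcal H_t$ be generated by the outcomes and treatments up to time $t$.

\paragraph{Step 1: the regressions.}
Fix $i,y,w$, and put
\[
I_t=\one\{Y_{it}=y,W_{it}=w\},\qquad z_t=(Z_{it}-\Qs_i)/\sqrt D,\qquad \phi_t=(1,z_t)^\top.
\]
Since $\varepsilon\le1$, we have $T\ge D$ and $\rho^T\le C/\sqrt D$. So \eqref{eq:field} gives $z_t=\oo_*(1)$ for $t\ge T$. Let $G=\langle I_t\phi_t\phi_t^\top\rangle$ and $\bar G=\langle\E[I_t\phi_t\phi_t^\top\mid\mathcal H_{t-1}]\rangle$. Then $\|G-\bar G\|_{\rm op}=\oo_*(T^{-1/2})$.

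Given $\mathcal H_{t-1}$, the variables $I_t$ and $z_t$ are independent. The first has mean at least $\kappa^2$, and the second has variance at least $\kappa^2/2$. Let $\bar z=\langle\E[z_t\mid\mathcal H_{t-1}]\rangle$. By Jensen's inequality, every $a=(a_0,a_1)$ satisfies
\[
a^\top\bar Ga\ge c\{(a_0+a_1\bar z)^2+a_1^2\}\ge\frac2\Gamma(a_0^2+a_1^2),\qquad \Gamma=C(1+\bar z^2)=\oo_*(1).
\]
On the event $\mathcal E=\{\|G-\bar G\|_{\rm op}\le1/\Gamma\}$, the smallest eigenvalue of $G$ is at least $1/\Gamma$. Moreover, $\one_{\mathcal E^c}\le\Gamma\|G-\bar G\|_{\rm op}=\oo_*(T^{-1/2})$.

When $I_t=1$, we have $Y_{i,t+1}=\alpha_0+\alpha_1z_t+r_t+\zeta_{t+1}$, where
\[
\alpha_0=f_i(y,w,\Qs_i),\qquad \alpha_1=\sqrt Df_i'(y,w,\Qs_i),\qquad |r_t|\le Kz_t^2/D,
\]
and $\zeta_{t+1}=Y_{i,t+1}-\E[Y_{i,t+1}\mid\mathcal H_t]$. On $\mathcal E$, the least squares error for $(\alpha_0,\alpha_1)$ is
\[
G^{-1}\langle I_t\phi_t(r_t+\zeta_{t+1})\rangle=\oo_*(T^{-1/2}+D^{-1}).
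\]
Clipping cannot increase the error of the slope, and it bounds that error on $\mathcal E^c$. Hence $D(\hat f_i'(y,w)-f_i'(y,w,\Qs_i))=\oo_*(\varepsilon)$.

Similarly $\hat f_i(y,w)-\alpha_0=\oo_*(\varepsilon)$, since $|\alpha_1|\le K/\sqrt D$ and $\langle I_t\rangle\ge1/\Gamma$ on $\mathcal E$. Averaging the recursion \eqref{eq:ar} for $Y_{it}$ over time gives $\hat P_i-\Ps_i=\oo_*(\varepsilon)$. Therefore $\hat u_i-u_i=\oo_*(\varepsilon)$, and the entries of $\Xi=\hat J-J$ satisfy
\[
\|\Xi_{ij}\|_p\le Cp^C\varepsilon\,(I+A/D)_{ij}.
\]

\paragraph{Step 2: the series.}
We always have $|\hat J|_\infty\le1+K$ and $|\hat u|_\infty\le1$. If $\varepsilon$ exceeds a fixed constant, then $N$ and $\hat\tau_{\LTE}/\Delta$ are bounded and the claim follows from Theorem \ref{theo:lte}. So let $\varepsilon$ be small, and expand
\[
\sum_{s=0}^N\hat J^s\hat u=\sum_{r=0}^N\ \sum_{s_0+\dots+s_r\le N-r}J^{s_0}\Xi J^{s_1}\cdots\Xi J^{s_r}\hat u .
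\]
By \eqref{eq:Js}, each coordinate of the $r=0$ term differs from that of $(I-J)^{-1}u$ by $\oo(\varepsilon+2^{-N/m})=\oo(\varepsilon)$ in $L^1$.

For $r\ge1$, write out the matrix products and apply H\"older's inequality, with exponent $r$, to the $r$ entries of $\Xi$ in each summand. Since $|I+A/D|_\infty\le2$ and $\sum_s|J^s|_\infty\le C$, each coordinate of the $r$th term has $L^1$ norm at most $(Cr^C\varepsilon)^r$. The sum over $1\le r\le N$ is at most
\[
C\varepsilon+\sum_{r\ge2}(CN^C\varepsilon)^r=\oo(\varepsilon),
\]
because $N$ is polylogarithmic in $1/\varepsilon$. Thus $\E|\hat\tau_{\LTE}/\Delta-n^{-1}\one^\top(I-J)^{-1}u|\le C\varepsilon$. Combining this with Theorem \ref{theo:lte} completes the proof. \qed

\end{document}
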